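# A Short Proof that Induction Heads Interpolate N-Grams

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Angelo, Yüksel, Narashiman and Flammarion showed that a two-layer disentangled transformer can compute a smoothed estimator for order-$k$ Markov chains, combining partial context matches with pseudo-counts. We give a simpler proof with the same layers, heads and dimensions. We embed the beginning-of-sequence (BOS) token as the zero vector. It then acts as an observation that matches nothing and predicts nothing, and the pseudo-counts can be recovered from the mass missing from the attention output. No BOS score has to be computed and cancelled, and a single construction works with and without BOS. The same argument allows any prior distribution in place of the uniform one.

## 1. Introduction

Transformers can estimate the law of a sequence from the sequence itself. The standard explanation is the *induction head* (Elhage et al., 2021; Olsson et al., 2022). One layer records the recent past at each position, and a second retrieves the tokens whose past resembles the present. On Markov chains, this circuit computes empirical transition frequencies (Edelman et al., 2024; Nichani et al., 2024; Rajaraman et al., 2024; Varre et al., 2025).

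D'Angelo et al. (2026, Proposition 3.1) proved that the circuit can also smooth these frequencies. In their construction, the BOS embedding is the value that carries the prior, and it also enters the key. It therefore picks up an unwanted matching score. Their proof computes this score, uses the uniformity of the prior to show that it does not depend on the query, and cancels it with a tuned positional constant. The cases with and without BOS are then tracked through the second layer. This suggests a question:

> *Can the prior be kept out of the attention computation altogether?*

**Contributions.** We show that it can. We keep the copy-and-match circuit of the works above and change how it treats the start of the sequence.

- **Pseudo-counts as missing mass.** We use the zero sink of Miller (2023) and Xiao et al. (2023) as the BOS token. The attention it absorbs is a linear function of the residual stream, so the readout can assign that mass to the prior.
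- **One construction.** A single positional rule defines all $k+1$ heads, and a single formula gives the weight of every position, with or without BOS.
- **Smoothing identities.** We obtain add-$\alpha$ smoothing for asymmetric Dirichlet priors. We also derive the interpolation formula by expanding a product, without inclusion–exclusion.

## 2. Preliminaries

Fix a finite vocabulary $V$ and an order $k\ge1$, and write $[k]=\{1,\dots,k\}$. Tokens are one-hot vectors in $\mathbb R^{V}$, and $\mathbf 1$ is the all-ones vector. An input is a sequence $x=(x_1,\dots,x_T)$.

**Disentangled transformers.** We use the model of D'Angelo et al. (2026), which goes back to Friedman et al. (2023) and Nichani et al. (2024). The initial state at position $i$ is $x_i$. A head consists of a bilinear form $B(h,h')=h^\top W_Ah'$ and a relative positional encoding (RPE) $R:\{0,\dots,T-1\}\to\mathbb R$. Given states $h_1,\dots,h_T$, its output at position $i$ is

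$$
\frac{\sum_{j\le i}e^{R(i-j)+B(h_i,h_j)}\,h_j}{\sum_{j\le i}e^{R(i-j)+B(h_i,h_j)}}.
$$

A layer appends the outputs of its heads to the current state. The prediction is a linear function of the final state at position $T$, read directly as a probability vector.

**BOS token.** When present, BOS occupies position $1$. The model allows it a fixed embedding that is not one-hot, and we choose $x_1=0$. The first position preceded by $k$ ordinary tokens is $k'=k+2$ with BOS and $k'=k+1$ without. We assume $T\ge k'$, so that there is at least one transition to count.

**Hard positional attention.** As in the original proof, the estimator is attained exactly in a limit where some RPE entries diverge and all matrices stay fixed. We parametrize this limit by $\varepsilon\downarrow0$. There are finitely many inputs, so convergence is automatically uniform over them.

## 3. Soft Context Matching with a Zero Sink

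We first state the result and then build the network layer by layer.

### 3.1 Main Result

**Definition 3.1 (Masks and counts).** For $k'\le s\le T$, let

$$
M_s=\{r\in[k]:x_{T+1-r}=x_{s-r}\}.
$$

For $M\subseteq[k]$ and $m\in V$, let $N_M(m)$ be the number of such $s$ with $M_s=M$ and $x_s=m$. Put $N_M=\sum_mN_M(m)$. For $\beta\in\mathbb R^k$, put $|\beta|_M=\sum_{r\in M}\beta_r$.

**Proposition 3.1 (Soft context matching).** *Let $\beta\in\mathbb R^k$ and $\kappa\in[-\infty,\infty)$, with $\kappa=-\infty$ if there is no BOS token. Let $q$ be a probability vector on $V$. There are two-layer disentangled transformers $\mathcal T_\varepsilon$, with $k$ heads in the first layer and one in the second, in which only the RPEs depend on $\varepsilon>0$, such that for every input $x$, the output $\mathcal T_\varepsilon(x)$ is a probability vector and*

$$
\lim_{\varepsilon\downarrow0}\mathcal T_\varepsilon(x)(m)=P(m):=\frac{e^\kappa q(m)+\sum_{M\subseteq[k]}e^{|\beta|_M}N_M(m)}{e^\kappa+\sum_{M\subseteq[k]}e^{|\beta|_M}N_M}.
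\tag{1}
$$

Taking $q=\mathbf 1/|V|$ gives Proposition 3.1 of D'Angelo et al. (2026).

### 3.2 Proof of Proposition 3.1

With the convention $x_j=0$ for $j\le0$, define

$$
(c_1,\dots,c_T)=(e^\kappa,\underbrace{0,\dots,0}_{k'-2},1,\dots,1),
\qquad
w_s=\exp\Big(\sum_{r=1}^k\beta_r\langle x_{T+1-r},x_{s-r}\rangle\Big).
$$

Then $w_1=1$, and $w_s=e^{|\beta|_{M_s}}$ for $s\ge k'$. Also $c_1x_1=0$, since one of the two factors vanishes. Hence

$$
p:=\frac{\sum_{s=1}^Tc_sw_sx_s}{\sum_{s=1}^Tc_sw_s}
$$

is the fraction in (1) with the term $e^\kappa q$ deleted from its numerator. So $P-p$ is a multiple of $q$. Since $P$ and $q$ have total mass one,

$$
P=p+\big(1-\langle\mathbf 1,p\rangle\big)\,q.
\tag{2}
$$

The two layers will compute $p$, and the readout will apply (2). In every head, we encode a desired positional weight $c\ge0$ by the RPE entry $\log(\varepsilon+c)$.

**Layer 1: Copying.** Give head $r\in[k]$ the form $B=0$ and the RPE $R(d)=\log(\varepsilon+\mathbb I\{d=r\})$. The state at position $s$ becomes $h_s=(h_s^0,\dots,h_s^k)$, where

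$$
h_s^0=x_s,\qquad
h_s^r=\frac{x_{s-r}+\varepsilon\,(x_1+\dots+x_s)}{\mathbb I\{s>r\}+\varepsilon s}.
$$

These blocks are averages of inputs, so they are bounded uniformly in $\varepsilon$. If $c_s>0$, then either $s>k$, or $s=1$ and the numerator is zero. Thus

$$
h_s^r\to x_{s-r}\qquad\text{whenever }c_s>0\text{ and }0\le r\le k.
\tag{3}
$$

**Layer 2: Matching.** Give the single head

$$
B(h,g)=\sum_{r=1}^k\beta_r\langle h^{r-1},g^r\rangle,
\qquad
R(d)=\log(\varepsilon+c_{T-d}).
$$

The unnormalized attention from position $T$ to any position $s$ is

$$
(\varepsilon+c_s)\,e^{B(h_T,h_s)}\;\longrightarrow\;c_sw_s.
$$

For $c_s>0$ this is (3), applied at $s$ and at $T$. For $c_s=0$ it follows from boundedness. The limits have positive sum because $c_T=1$. Therefore block $0$ of the head's output at $T$, which we call $p_\varepsilon$, converges to $p$.

**Output layer.** Both $x_T$ and $p_\varepsilon$ are blocks of the final state, so

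$$
\mathcal T_\varepsilon(x):=p_\varepsilon+\langle\mathbf 1,\,x_T-p_\varepsilon\rangle\,q
$$

is a linear readout. We have $\langle\mathbf 1,x_T\rangle=1$, and $p_\varepsilon$ is an average of inputs, hence nonnegative with mass at most one. So $\mathcal T_\varepsilon(x)$ is a probability vector, and by (2) it converges to $P$. $\qquad\blacksquare$

### 3.3 Comparison with the Original Proof

The original proof is elementary and uses the same circuit. Identity (2) costs one rank-one term in the readout and removes the following work.

| | D'Angelo et al. (2026) | Section 3.2 |
|---|---|---|
| BOS matching score | computed, shown to be constant, then cancelled | zero, given by the common formula for $w_s$ |
| Positional encodings | a spike in layer 1, two alternative tables in layer 2 | one rule, $\log(\varepsilon+c)$ |
| Auxiliary constants | two sent to infinity, a third solved for from $\kappa$, $\beta$ and the vocabulary size | one, sent to zero |
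| Presence of BOS in layer 2 | tracked in the scores, softmax, normalizer and values | no case distinction |
| Uniformity of the prior | used | not used |

The last row reflects a difference between the two networks. If BOS is embedded as $q$, as in the original construction, its matching score is $\sum_r\beta_r\,q(x_{T+1-r})$. Unless $q$ is uniform or $\beta=0$, this varies with the query, and no positional constant cancels it. In our network, the attention layers do not depend on $q$.

## 4. Consequences for Classical Smoothing

Formula (1) contains two classical smoothing rules. Both statements below extend results in Section 4 of D'Angelo et al. (2026). They are proved in Appendix C.

### 4.1 Additive Smoothing

Suppose the transition rows of an order-$k$ chain are drawn independently from $\mathrm{Dirichlet}(\alpha)$, independently of the initial context. By conjugacy, the Bayes predictor adds $\alpha_m$ to the number of times $m$ has followed the current context, and normalizes. The original result covers constant vectors $\alpha$. A free choice of $q$ covers all of them.

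**Corollary 4.1 (Arbitrary Dirichlet priors).** *Let $\alpha\in(0,\infty)^V$ and $A=\sum_m\alpha_m$. Take $q=\alpha/A$, $\beta=(b,\dots,b)$ and $\kappa=kb+\log A$. Then*

$$
\lim_{b\to\infty}P(m)=\frac{\alpha_m+N_{[k]}(m)}{A+N_{[k]}}.
$$

### 4.2 Interpolation Smoothing

Jelinek–Mercer smoothing mixes frequency estimates from contexts of different lengths (Jelinek and Mercer, 1980). Here the mixture runs over all sets of lags.

**Definition 4.1 (Cumulative counts).** For $S\subseteq[k]$, let $K_S(m)=\sum_{M\supseteq S}N_M(m)$ and $K_S=\sum_mK_S(m)$.

**Corollary 4.2 (Interpolation over sets of lags).** *Put $\gamma_S=\prod_{r\in S}(e^{\beta_r}-1)$, with $\gamma_\emptyset=1$. Then*

$$
P(m)=\frac{e^\kappa q(m)+\sum_{S\subseteq[k]}\gamma_SK_S(m)}{e^\kappa+\sum_{S\subseteq[k]}\gamma_SK_S}.
$$

*If all $\beta_r\ge0$, then $P$ is a mixture of $q$ and the empirical laws $K_S(\cdot)/K_S$ with $K_S>0$. The mixture weights are proportional to $e^\kappa$ and $\gamma_SK_S$, respectively.*

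Lemma 4.1 of D'Angelo et al. (2026) is the case of equal $\beta_r$ and $\kappa=-\infty$.

## 5. Conclusions

The soft context-matching estimator is a weighted average of the inputs, completed to a probability vector by a multiple of the prior. With a zero BOS embedding, the standard induction circuit computes the average and the readout completes it. This division removes the separate analysis of the BOS score and, with it, the need for a uniform prior.

## Appendix A. Limitations

Like the original result, Proposition 3.1 concerns the last position of an input of fixed length, and it is exact in the hard positional limit. It is a statement about representation. We make no claim that training finds the zero embedding or our readout.

## Appendix B. Related Work

**Induction heads on Markov data.** The estimator (1) with uniform $q$, its realization by a transformer and its interpretation as smoothing are due to D'Angelo et al. (2026). Theirs is the only earlier proof that we know of. The use of one copying head per lag, followed by a shifted inner product, appears in Rajaraman et al. (2024) and Varre et al. (2025), who use it for exact matching. Varre et al. also control both layers with a single scale parameter. Kazemian et al. (2026) obtain symmetric Dirichlet smoothing for exact matching on cellular automata. They too place the prior in the value of a dedicated token whose score is calibrated.

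**Attention sinks.** Miller (2023) proposed adding a constant to the softmax denominator, and Xiao et al. (2023) identified this with a token whose key and value are zero. Weiss et al. (2021) and Lindner et al. (2023) count matches by measuring the attention that falls on BOS. Our step is to combine these two devices in identity (2), which moves the prior into the linear readout.

**Kernel smoothing.** Viewing attention as a kernel-weighted average is standard (Tsai et al., 2019; Goel and Bartlett, 2023). The weight $w_s$ is a categorical product kernel of the kind introduced by Aitchison and Aitken (1976). Zavrel and Daelemans (1997) related overlap-based similarity to back-off smoothing.

## Appendix C. Proofs for Section 4

**Proof of Corollary 4.1.** Divide the numerator and denominator of (1) by $e^{kb}$. The prior terms become $\alpha_m$ and $A$. The coefficient of mask $M$ becomes $e^{-b(k-|M|)}$, which equals $1$ for $M=[k]$ and tends to $0$ otherwise. $\blacksquare$

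**Proof of Corollary 4.2.** Expanding a product gives

$$
e^{|\beta|_M}=\prod_{r\in M}\big(1+(e^{\beta_r}-1)\big)=\sum_{S\subseteq M}\gamma_S.
$$

Substituting this into (1) and exchanging the sums over $M$ and $S$ gives the formula. Terms with $K_S=0$ vanish, and each remaining term of the sum in the numerator equals $\gamma_SK_S\cdot K_S(m)/K_S$. If all $\beta_r\ge0$, the coefficients $e^\kappa$ and $\gamma_SK_S$ are nonnegative. They sum to the denominator, which proves the mixture statement. $\blacksquare$
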